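\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{question}{Question}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\fav}{\mathrm{top}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Polynomially sublinear max-distortion for metric matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fairly $n$ agents can be matched to $n$ items when all of them lie in an unknown metric space and each agent reports only her ranking of the items by distance. The \emph{max-distortion} of a mechanism is the worst-case ratio between the longest distance in its matching and the longest distance in the best matching. Hastings and Ramakrishnan gave a deterministic mechanism with max-distortion $O(n^{\log_2 3})$, where $\log_2 3\approx 1.58$, and asked whether $o(n)$ is possible.

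We give a deterministic mechanism with max-distortion $O((n\log n)^{31/32})$ in arbitrary metric spaces, which is below linear by a polynomial factor. The mechanism is computable from the rankings, but we do not show that it runs in polynomial time. The proof first finds a matching that is good for any three metrics consistent with the rankings, and then uses a counting argument to pass from three metrics to all of them.
\end{abstract}

\section{Introduction}

Allocating school seats, rooms or shifts usually begins by asking people to rank their options. Rankings are easy to collect, but they do not say how much worse one option is than another. The \emph{distortion} framework of Procaccia and Rosenschein \cite{PR06} measures the resulting loss: it compares a mechanism's outcome with the optimum, in the worst case over all cardinal preferences that agree with the rankings. In its \emph{metric} version, introduced for voting by Anshelevich, Bhardwaj and Postl \cite{ABP15}, costs are distances in an unknown metric space.

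For matching, most work concerns the total distance between agents and their items. We call the corresponding ratio the \emph{sum-distortion}. Caragiannis et al.\ \cite{CFF16} bounded it by $O(n)$ for Random Serial Dictatorship. Anari, Charikar and Ramakrishnan \cite{ACR23} obtained $O(n^2)$ with the deterministic mechanism \emph{RepMatch}, and proved a lower bound of $\Omega(\log n)$ for all mechanisms. Recently, Charikar et al.\ \cite{CHH26} reached $O(n^{\log_4 3})$ with a randomized mechanism, where $\log_4 3\approx 0.79$. The rounding theorem of Haqi and Oveis Gharan \cite{HO26} makes this deterministic at a polylogarithmic loss.

A small total can hide a very bad assignment for one agent. Hastings and Ramakrishnan \cite{HR25} therefore studied the \emph{max-distortion}, which judges a matching by its longest edge. They showed that the two notions can be a factor of order $n$ apart. Thus the results above directly yield only max-distortion $\tilde O(n^{1+\log_4 3})$. The main theorem of \cite{HR25} does better: a variant of RepMatch has max-distortion $O(n^{\log_2 3})$, as well as distortion $O(n^2)$ for every monotone symmetric norm. To our knowledge this is the best published bound on max-distortion. They left open whether $o(n)$ can be achieved, and we consider a stronger form of that question.

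\begin{question}\label{q:main}
Is there a constant $\varepsilon>0$ and a deterministic matching mechanism with max-distortion $O(n^{1-\varepsilon})$?
\end{question}

\subsection{Our Contributions}

We answer Question~\ref{q:main} positively, with no assumption on the metric space.

\begin{theorem}\label{thm:main}
There is a deterministic mechanism (Algorithm~1, which may take exponential time) with max-distortion $O((n\log n)^{31/32})$.
\end{theorem}

The same mechanism has distortion $O(k(n\log n)^{31/32})$ for the sum of the $k$ largest costs (Corollary~\ref{cor:norms}). For every $k$, this is polynomially smaller than the bound $O(k^2(n/k)^{\log_2 3})$ of \cite{HR25}. For large $k$, the sum-distortion results above give better bounds than ours.

To describe the proof, scale each consistent metric so that it has a perfect matching with all edges of length at most $1$. We need one matching that is short in all of these metrics. In each of them, the items within a given distance of an agent form a prefix of her list. Prefixes are nested, so any two metrics can be compared at any agent. We show that such a comparison can be carried along a path of agents, with an additive loss once per long jump rather than once per step (Section~\ref{sec:chains}). This gives a common matching with edges of length $\tilde O(n^{1/2})$ for two metrics and $\tilde O(n^{3/4})$ for three (Section~\ref{sec:few}).

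Each further round of merging would halve the saving in the exponent, so we proceed differently (Section~\ref{sec:all}). For each metric $d$ we split the instance into parts with equally many agents and items. A part is \emph{steep} if some other metric is much larger than $d$ on it, and \emph{flat} otherwise. On a connected union of flat parts, one metric is nearly the largest everywhere, and we use its matching on its own flat parts. Steep parts break into pieces, and any connected union of pieces has small diameter in one of their metrics. The three-metric result then shows that the agents and items left over can be paired inside such unions.

\subsection{Related work}

Constant distortion is possible with more structure. Filos-Ratsikas et al.\ \cite{FGL25} achieve distortion $3$ on the line for both the sum and the max objective, and Anshelevich and Zhu \cite{AZ21} achieve distortion $3$ when the locations of the items are known.

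Several of our ingredients come from earlier work. Choosing the best outcome for a given instance by linear programming was done for voting by Goel, Krishnaswamy and Munagala \cite{GKM17}. RepMatch \cite{ACR23,HR25} merges overlapping clusters and keeps one representative agent for each, and we use a similar process with a representative metric. To shorten paths whose steps are short in different metrics, we use Frink's metrization lemma \cite{Fri37}.

\section{Preliminaries}

\paragraph{Notation and terminology.}
An instance consists of a set $A$ of $n\ge2$ agents, a set $B$ of $n$ items, and a strict ranking of $B$ for each agent. We write $V=A\cup B$, and $\fav(a)$ for the first item in the list of agent $a$. For $X\subseteq V$ let $\chi(X)=|X\cap A|-|X\cap B|$. The set $X$ is \emph{balanced} if $\chi(X)=0$. We write $H_m=1+\frac12+\dots+\frac1m$.

\paragraph{Matchings.}
A perfect matching is a bijection $M:A\to B$. The \emph{cycles} of a pair $(M,M')$ of perfect matchings are the orbits of the permutation $(M')^{-1}\circ M$ of $A$. Each cycle $\Gamma$ has $M(\Gamma)=M'(\Gamma)$. Hence choosing one of $M,M'$ separately on each cycle gives a perfect matching.

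\paragraph{Distortion.}
A \emph{metric} always means a pseudometric on $V$, so distinct points may be at distance $0$. A metric $d$ is \emph{consistent} if $d(a,b)\le d(a,b')$ whenever $a$ prefers $b$ to $b'$. Let $\cost_1(M,d)=\max_a d(a,M(a))$. A mechanism has max-distortion at most $\kappa$ if, on every instance, its output $M$ satisfies
\[
\cost_1(M,d)\le\kappa\cdot\min_{M^*}\cost_1(M^*,d)\qquad\text{for every consistent }d.
\]
For a norm $f$ on $\mathbb R^n$, the $f$-distortion is defined in the same way, with $f$ applied to the vector of the agents' costs.

\paragraph{Comparing metrics.}
A consistent metric $d$ is \emph{feasible} if $\cost_1(M,d)\le1$ for some perfect matching $M$. It is \emph{normal} if $d(a,\fav(a))\le1$ for every agent $a$. Feasible metrics are normal, and the pointwise maximum of finitely many normal metrics is normal. For a normal metric $p$ and an agent $a$, let
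\[
\Pre_p(a,s)=\{b\in B:p(a,b)\le s\},\qquad \Ball_p(a,s)=\{x\in A:p(a,x)\le s\}.
\]
We write
\[
(p,s)\preceq_a(q,t)\quad\text{if}\quad \Pre_p(a,s)\subseteq\Pre_q(a,t).
\]

\begin{fact}\label{fact}
Let $p,q$ be normal metrics and let $a$ be an agent.
\begin{enumerate}[label=(\alph*)]
\item For all $s,t$, we have $(p,s)\preceq_a(q,t)$ or $(q,t)\preceq_a(p,s)$.
\item If some item $b$ has $p(a,b)>s$ and $q(a,b)\le t$, then $(p,s)\preceq_a(q,t)$. The same holds if some agent $x$ has $p(a,x)>s+1$ and $q(a,x)\le t-1$.
\item If $(p,s+1)\preceq_a(q,t)$, then $\Ball_p(a,s)\subseteq\Ball_q(a,t+1)$.
\end{enumerate}
\end{fact}

\begin{proof}
By consistency, both sets in (a) are prefixes of $a$'s list. In (b), the item $b$ rules out the reverse inclusion. The statements about an agent $x$ follow by considering $\fav(x)$, which is within distance $1$ of $x$ in both metrics.
\end{proof}

\section{Distortion of the Minimax Mechanism}

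The mechanism gives each agent--item pair its largest possible length, and then minimizes the longest edge.

\begin{center}
\fbox{\parbox{5.4in}{
\textbf{Algorithm 1} \textsl{(Minimax matching)}\\[3pt]
For each agent $a$ and item $b$, let $\bar d(a,b)=\sup\{d(a,b):d\text{ is feasible}\}\in[0,\infty]$.\\[3pt]
Return a perfect matching $M$ that minimizes $\max_a\bar d(a,M(a))$, breaking ties in a fixed way.
}}
\end{center}

Once we fix the matching that witnesses feasibility, the constraints on $d$ are linear. So $\bar d(a,b)$ is the largest of the values of $n!$ linear programs that depend only on the rankings. The analysis rests on the following statement, which is proved in Sections~\ref{sec:chains}--\ref{sec:all}.

\begin{theorem}\label{thm:common}
There is a bound $\kappa_n=O((n\log n)^{31/32})$ with the following property. For every instance with $n$ agents and every finite nonempty family $\cF$ of feasible metrics, some perfect matching $M$ has $\cost_1(M,d)\le\kappa_n$ for all $d\in\cF$.
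\end{theorem}

\begin{corollary}\label{cor:norms}
For every monotone symmetric norm $f$, Algorithm~1 has $f$-distortion at most $\kappa_n\cdot f(1,\dots,1)/f(1,0,\dots,0)$. This is $k\kappa_n$ for the sum of the $k$ largest costs, and $n^{1/p}\kappa_n$ for the $\ell_p$ norm.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:norms}]
For each pair with $\bar d(a,b)>\kappa_n$, choose a feasible metric $d$ with $d(a,b)>\kappa_n$. Let $\cF$ consist of these metrics and the zero metric. The matching given by Theorem~\ref{thm:common} uses no such pair. Hence the output $M$ of Algorithm~1 has $\bar d(a,M(a))\le\kappa_n$ for all $a$.

Let $d$ be consistent, and let $\tau=\min_{M^*}\cost_1(M^*,d)$. For every $\tau'>\tau$ the metric $d/\tau'$ is feasible, so $\cost_1(M,d)\le\kappa_n\tau'$. Thus $\cost_1(M,d)\le\kappa_n\tau$, which proves the theorem. By monotonicity and symmetry, the $f$-cost of $M$ is at most $\kappa_n\tau f(1,\dots,1)$, while every perfect matching has $f$-cost at least $\tau f(1,0,\dots,0)$.
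\end{proof}

\section{Comparing Metrics along Chains}\label{sec:chains}

\subsection{Shortening chains}

We use the following result of Frink \cite{Fri37}; see \cite[Theorem~1.2]{Sch06} for a short proof. Let $\mu$ be a symmetric nonnegative function on pairs of points that vanishes exactly on the diagonal, and suppose that $\mu(x,z)\le2\max\{\mu(x,y),\mu(y,z)\}$ for all $x,y,z$. Then every sequence of points satisfies
\begin{equation}\label{eq:frink}
\mu(x_0,x_m)\le4\sum_{j=1}^m\mu(x_{j-1},x_j).
\end{equation}

\begin{lemma}\label{lem:frink}
Let $x_0,\dots,x_m$ be agents, where $m\ge1$. Suppose that $p_j(x_{j-1},x_j)\le w_j$ for normal metrics $p_1,\dots,p_m$ and numbers $w_j\ge1$. Then $\{x_0,\dots,x_m\}$ has diameter at most $28\sum_jw_j$ in one of the metrics $p_j$.
\end{lemma}

\begin{proof}
If an agent $y$ ranks $\fav(x)$ at least as high as $\fav(z)$, then every normal metric $p$ satisfies
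\begin{equation}\label{eq:two}
p(y,x)\le p(y,\fav(x))+1\le p(y,\fav(z))+1\le p(y,z)+2.
\end{equation}
Define $\mu(x,y)=2+\min_jp_j(x,y)$ for distinct agents, and $\mu(x,x)=0$. To check Frink's condition, take distinct $x,y,z$. By symmetry we may assume that $y$ ranks $\fav(x)$ at least as high as $\fav(z)$. If $p$ attains the minimum in $\mu(y,z)$, then \eqref{eq:two} gives $\mu(x,z)\le2p(y,z)+4=2\mu(y,z)$.

Let $W=\sum_jw_j$, and choose $k$ so that $x_0$ ranks $\fav(x_k)$ lowest among $\fav(x_0),\dots,\fav(x_m)$. By \eqref{eq:frink}, one of the metrics has $p_j(x_0,x_k)\le12W$. By \eqref{eq:two}, all the agents are within distance $12W+2\le14W$ of $x_0$ in that metric.
\end{proof}

\begin{definition}
A \emph{label} is a pair $(a,p)$ of an agent $a$, called its center, and a normal metric $p$. A \emph{chain} from $x$ to $y$ over a set $\cL$ of labels is a sequence of agents $x=x_0,\dots,x_m=y$, with a label $(a_j,p_j)\in\cL$ and a radius $w_j\ge1$ for each step $j$, such that
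\[
x_{j-1},x_j\in\Ball_{p_j}(a_j,w_j).
\]
Its \emph{width} is $\max_jw_j$ and its \emph{length} is $\sum_jw_j$. If $x=y$, we allow the chain with no steps.
\end{definition}

\begin{lemma}\label{lem:chain}
Consider a chain of length at most $L$, and let $s\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If it has at least one step, then its agents and centers together have diameter at most $56L$ in the metric of one of its labels.
\item It can be cut into at most $1+112L/s$ blocks of consecutive steps, with the following property. Each block is a single step, or its agents and centers have diameter at most $s$ in the metric of one of its labels.
\item Suppose that its width is at most $s\le L$. Let $t\ge1$, and suppose that each label $(a,p)$ has a replacement label $(a,q)$ with $(p,2s)\preceq_a(q,t)$. Then there is a chain with the same ends, over the replacement labels, of width at most $2t$ and length at most $226Lt/s$.
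\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:frink} to $x_0,a_1,x_1,a_2,\dots,x_m$.

For (b), repeatedly remove the longest initial run of steps with total length at most $s/56$, or a single step if that run is empty. Two consecutive blocks have total length more than $s/56$, which bounds the number of blocks. The diameter bound follows from (a).

For (c), the two ends of each block from (b) lie in $\Ball_p(a,s)$ for one of its labels $(a,p)$. By Fact~\ref{fact}(c) they lie in $\Ball_q(a,2t)$. So each of the at most $113L/s$ blocks can be replaced by one step of radius $2t$.
\end{proof}

We refer to part (c) as \emph{relabeling at scale $s$}.

\subsection{Carrying a comparison}

The next lemma moves a comparison between two metrics from one end of a sequence of agents to the other. Its hypothesis is asymmetric in $p$ and $q$, which suits the cycles of a pair of matchings.

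\begin{lemma}\label{lem:transport}
Let $p,q$ be normal metrics, let $u\ge1$, and let $\gamma=\min\{\alpha,\beta\}$. Let $x_0,\dots,x_m$ be agents such that:
\begin{enumerate}[label=(\roman*)]
\item for each $l<m$, some item $b_l$ has $p(x_l,b_l)\le u$ and $q(x_{l+1},b_l)\le u$;
\item the agents are covered by $K$ sets, each of diameter at most $\gamma/2$ in $p$ or in $q$, where $16Ku\le\gamma$.
\end{enumerate}
If $(p,\alpha)\preceq_{x_0}(q,\beta)$, then $(p,\alpha/4)\preceq_{x_m}(q,3\beta)$.
\end{lemma}

\begin{proof}
Let $\alpha_j=\alpha-2uj$ and $\beta_j=\beta+2uj$. For $j\le2K$ we have $\alpha_j\ge3\alpha/4$ and $\beta_j\le5\beta/4$. Also $1\le u\le\gamma/16$. We construct indices $0=k_0<k_1<\cdots$ such that the agents $c_j=x_{k_j}$ satisfy the invariant
\begin{equation}\label{eq:inv}
(p,\alpha_j)\preceq_{c_j}(q,\beta_j).
\end{equation}

\paragraph{Maintaining the invariant.}
Suppose that $k_j$ is defined and $j<2K$. Let $k\ge k_j$ be the last index with $q(c_j,x_k)\le\beta_j+u$. If $k=m$, stop. Otherwise, we claim that
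\begin{equation}\label{eq:far}
p(c_j,x_l)>\alpha_j-u\qquad\text{for all }k\le l<m.
\end{equation}
If this failed for some $l$, then $p(c_j,b_l)\le\alpha_j$, and so $q(c_j,b_l)\le\beta_j$ by \eqref{eq:inv}. This gives $q(c_j,x_{l+1})\le\beta_j+u$, contradicting the choice of $k$.

By \eqref{eq:far} we have $k>k_j$, and we set $k_{j+1}=k$. Then $p(c_{j+1},c_j)>\alpha_{j+1}+1$ and $q(c_{j+1},c_j)\le\beta_{j+1}-1$. Fact~\ref{fact}(b) gives \eqref{eq:inv} for $j+1$.

\paragraph{Counting the jumps.}
If $j'\ge j+2$, then $k_{j+1}<k_{j'}<m$. By \eqref{eq:far} and the choice of $k_{j+1}$, the agents $c_j$ and $c_{j'}$ are more than $\gamma/2$ apart in both $p$ and $q$. So each covering set contains $c_j$ for at most two values of $j$. Hence the construction stops at some $j<2K$, and then $q(c_j,x_m)\le\beta_j+u$.

\paragraph{Reaching the last agent.}
If $p(c_j,x_m)>\alpha/4+1$, the conclusion follows from Fact~\ref{fact}(b). Otherwise, every item $b$ with $p(x_m,b)\le\alpha/4$ has $p(c_j,b)\le\alpha/2+1\le\alpha_j$. By \eqref{eq:inv}, it has $q(x_m,b)\le2\beta_j+u\le3\beta$.
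\end{proof}

\begin{corollary}\label{cor:transport}
Let $p,q$ be normal metrics and let $1\le w\le L$. Suppose that $x$ and $y$ are joined by a chain of width at most $w$ and length at most $L$, each of whose labels uses $p$ or $q$. If $\min\{\alpha,\beta\}\ge200\sqrt{Lw}$ and $(p,\alpha)\preceq_x(q,\beta)$, then $(p,\alpha/4)\preceq_y(q,3\beta)$.
\end{corollary}

\begin{proof}
Assume $x\ne y$, and let $\gamma=\min\{\alpha,\beta\}$ and $u=3w$. For condition (i) of Lemma~\ref{lem:transport}, take $b_l=\fav(x_{l+1})$ if the step from $x_l$ to $x_{l+1}$ uses $p$, and $b_l=\fav(x_l)$ otherwise. For condition (ii), use the blocks of Lemma~\ref{lem:chain}(b) with $s=\gamma/2$. A single step has diameter at most $2w\le\gamma/2$, and
\[
16Ku\le48w\,(1+224L/\gamma)\le\gamma\left(\frac{48}{200}+\frac{10752}{200^2}\right)\le\gamma.\qedhere
\]
\end{proof}

\section{Matchings for Two and Three Metrics}\label{sec:few}

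From now on, fix a finite nonempty family $\cF$ of feasible metrics. For each $d\in\cF$, fix a perfect matching $M_d$ with $\cost_1(M_d,d)\le1$. Let $C$ be a sufficiently large absolute constant, let $N_0$ be sufficiently large in terms of $C$, and set $N=\max\{6000\,nH_n,\,N_0\}$. We use the scales
\[
s_1=80N^{1/2},\qquad s_2=CN^{3/4},\qquad s_3=C^2N^{7/8},\qquad t=N^{29/32},\qquad r=C^3N^{31/32}.
\]
By the choice of $N_0$, we have $48s_1\le s_2$, $\;48s_2\le s_3\le t\le N$ and $24t\le r$. In the proofs below, the constants hidden by $O(\cdot)$ are absolute and do not depend on $C$.

\subsection{Two metrics}

Let $p,q\in\cF$ and $\pi=M_q^{-1}\circ M_p$. An agent $z$ and her successor $\pi z$ share the item $M_p(z)=M_q(\pi z)$. So the sequence $z,\pi z,\pi^2z,\dots$ satisfies condition (i) of Lemma~\ref{lem:transport} with $u=1$. Consecutive agents may still be far apart in both metrics. We measure this by
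\[
g(z)=\max\bigl\{1,\ \min\{p(z,\pi z),\,q(z,\pi z)\}\bigr\}.
\]
The triangle inequality gives
\begin{equation}\label{eq:gap}
q(z,M_p(z))\ge g(z)-1\qquad\text{and}\qquad p(\pi z,M_p(z))\ge g(z)-1.
\end{equation}
We first show that large values of $g$ are spread out along a cycle.

\begin{lemma}\label{lem:gaps}
Let $z$ be an agent and let $m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $\min\{g(z),g(\pi^mz)\}\le49m$.
\item After one largest term is deleted from $g(z),g(\pi z),\dots,g(\pi^mz)$, the remaining terms sum to at most $49mH_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $z'=\pi^mz$ and suppose that $g(z),g(z')>49m$. By \eqref{eq:gap}, Fact~\ref{fact}(b) applies to the item $M_p(z)$ and gives $(p,16m)\preceq_{\pi z}(q,16m)$. Apply Lemma~\ref{lem:transport} to $\pi z,\dots,\pi^mz$, covered by $m$ singletons. It gives $(p,4m)\preceq_{z'}(q,48m)$. Hence $q(z',M_p(z'))\le48m$, which contradicts \eqref{eq:gap}.

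For (b), let $2\le j\le m+1$. Two of the $j$ largest terms have positions that differ by at most $m/(j-1)$. By (a), the $j$th largest term is at most $49m/(j-1)$. Now sum over $j$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $p,q\in\cF$, let $\Gamma$ be a cycle of $(M_p,M_q)$, and let $s\ge3\sqrt N$. Then $(p,2s)\preceq_a(q,24s)$ for all $a\in\Gamma$, or $(q,2s)\preceq_a(p,24s)$ for all $a\in\Gamma$.
\end{proposition}

\begin{proof}
Let $m=|\Gamma|$, and let $z$ maximize $g$ on $\Gamma$. Since $\pi^mz=z$, Lemma~\ref{lem:gaps}(b) gives
\[
\sum_{a\in\Gamma}g(a)\le49nH_n\le N/120.
\]
View $z,\pi z,\dots,\pi^mz$ as a chain in which the step from $a$ has center $a$, radius $g(a)$, and metric $p$ or $q$. Lemma~\ref{lem:chain}(b), with parameter $4s$, cuts it into at most $1+N/(4s)$ blocks. Cover each single-step block by two singletons. Then $\Gamma$ is covered by $K\le2+N/(2s)$ sets, each of diameter at most $4s$ in $p$ or in $q$. Moreover $16K\le32+8s/9\le8s$.

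If $(p,8s)\preceq_z(q,8s)$, then Lemma~\ref{lem:transport}, applied along $z,\pi z,\dots,a$, gives the first alternative. Otherwise $(q,8s)\preceq_z(p,8s)$. Exchanging $p$ and $q$ replaces $\pi$ by $\pi^{-1}$, and the same lemma gives the second alternative.
\end{proof}

Next, we show that two agents who share an item can be far apart in both metrics only if there are many agents near them.

\begin{lemma}\label{lem:shared}
Let $p,q\in\cF$, suppose that $M_p(x)=M_q(y)$, and let $\lambda=3000H_n$. For some $w\in[1,s_1]$, one of the sets $\Ball_p(x,w)$ and $\Ball_q(y,w)$ contains both $x$ and $y$ and has at least $w/\lambda$ agents.
\end{lemma}

\begin{proof}
We have $y=\pi x$. Let $b=M_p(x)$ and $w=g(x)$. Proposition~\ref{prop:two} with $s=3\sqrt N$ shows that $q(x,b)\le72\sqrt N$ or $p(y,b)\le72\sqrt N$. Hence $w\le72\sqrt N+1\le s_1$.

The statement and the value of $w$ are unchanged if we exchange $(x,p)$ and $(y,q)$. So we may assume that $p(x,y)\le q(x,y)$, and then $x,y\in\Ball_p(x,w)$. Let $m=\lfloor w/\lambda\rfloor$. It suffices to find $m+1$ agents in this ball, so assume $m\ge1$.

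Since $g(x)>49m$, Lemma~\ref{lem:gaps}(a) gives $g(\pi^{-j}x)\le49j<g(x)$ for $1\le j\le m$. In particular $\pi^{-j}x\ne x$ for these $j$, so the set $X=\{\pi^{-m}x,\dots,\pi^{-1}x,x\}$ has $m+1$ agents. By Lemmas~\ref{lem:gaps}(b) and~\ref{lem:frink}, its diameter in $p$ or in $q$ is at most $28\cdot49\,mH_n\le w/2$.

If this holds in $p$, we are done. If it holds in $q$, then by \eqref{eq:gap} every $z\in X$ has
\[
q(x,\fav(z))\le w/2+1<w-1\le q(x,b).
\]
So $x$ prefers $\fav(z)$ to $b$, and $p(x,z)\le p(x,b)+1\le2\le w$. Again $X\subseteq\Ball_p(x,w)$.
\end{proof}

This gives short chains in any union of edges from the matchings $M_d$, however many metrics are involved.

\begin{proposition}\label{prop:chain}
Let $\cL$ be a set of labels $(a,d)$ with $d\in\cF$. If two agents are connected in the graph with edges $\{a,M_d(a)\}$, $(a,d)\in\cL$, then they are joined by a chain over $\cL$ of width at most $s_1$ and length at most $N$.
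\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:shared} to each pair of consecutive agents on a path. This gives a chain over $\cL$ of width at most $s_1$ in which each ball of radius $w$ has at least $w/\lambda$ agents. Take a chain with these properties and the fewest steps. The balls of two nonconsecutive steps are disjoint, since a common agent would give a shortcut. So every agent lies in at most two of the balls, and the length is at most $2\lambda n\le N$.
\end{proof}

\subsection{Three metrics}

We will merge matchings in two rounds. The following definition records what is known about an edge that survives both.

\begin{definition}
Let $d\in\cF$. An agent--item pair $\{a,b\}$ is a \emph{$d$-tame edge} if there are $p\in\cF$ and a normal metric $q$ such that
\[
b=M_p(a),\qquad(p,2s_1)\preceq_a(q,24s_1),\qquad(q,2s_2)\preceq_a(d,24s_2).
\]
\end{definition}

Every edge of $M_d$ is $d$-tame, with $p=q=d$. Every $d$-tame edge has $d(a,b)\le24s_2$.

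\begin{lemma}\label{lem:tame}
Consider a graph on $V$ in which each edge $\{a,b\}$ is given a label $(a,d)$ such that the edge is $d$-tame. Any two connected agents are joined by a chain over these labels of width at most $48s_2$ and length $O(N)$.
\end{lemma}

\begin{proof}
For each edge, fix $p$ and $q$ as in the definition. Apply Proposition~\ref{prop:chain} to the labels $(a,p)$. Relabeling at scale $s_1$ gives a chain over the labels $(a,q)$ of width at most $48s_1\le s_2$ and length $O(N)$. Relabeling at scale $s_2$ gives the required chain.
\end{proof}

\begin{proposition}\label{prop:three}
For any $d_1,d_2,d_3\in\cF$, not necessarily distinct, there is a perfect matching whose edges are tame for all three metrics.
\end{proposition}

\begin{proof}
Let $q=\max\{d_1,d_2\}$. Apply Proposition~\ref{prop:two} with $s=s_1$ to each cycle of $(M_{d_1},M_{d_2})$. Use $M_{d_1}$ on the cycle if the first alternative holds, and $M_{d_2}$ otherwise. This gives a perfect matching $M'$ and, for each agent $a$, a metric $p_a\in\{d_1,d_2\}$ such that
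\[
M'(a)=M_{p_a}(a)\qquad\text{and}\qquad(p_a,2s_1)\preceq_a(q,24s_1).
\]

Now let $\Gamma$ be a cycle of $(M',M_{d_3})$. Apply Proposition~\ref{prop:chain} to the labels $(a,p_a)$ and $(a,d_3)$. Relabel at scale $s_1$, replacing $(a,p_a)$ by $(a,q)$ and keeping $(a,d_3)$. Any two agents of $\Gamma$ are then joined by a chain of width $O(s_1)$ and length $O(N)$ that uses only $q$ and $d_3$.

Compare $(q,8s_2)$ with $(d_3,8s_2)$ at one agent of $\Gamma$, using Fact~\ref{fact}(a). Since $\sqrt{Ns_1}=O(N^{3/4})$ and $C$ is large, Corollary~\ref{cor:transport} leaves two cases.
\begin{itemize}
\item $(q,2s_2)\preceq_a(d_3,24s_2)$ for all $a\in\Gamma$. We use $M'$ on $\Gamma$. The metrics $p_a$ and $q$ witness that its edge at $a$ is $d_3$-tame. They also witness tameness for $d_1$ and $d_2$, because $d_1,d_2\le q$.
\item $(d_3,2s_2)\preceq_a(q,24s_2)$ for all $a\in\Gamma$. We use $M_{d_3}$ on $\Gamma$. Since $d_1,d_2\le q$, its edges are tame for all three metrics, with both witnesses equal to $d_3$.\qedhere
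\end{itemize}
\end{proof}

\section{A Matching for All Metrics}\label{sec:all}

Let $D=\max_{d\in\cF}d$, which is a normal metric. We prove Theorem~\ref{thm:common} by finding a perfect matching whose edges have $D$-length at most $25r$.

\subsection{Flat and steep parts}

For $d\in\cF$, a \emph{$d$-part} is a connected component of the graph on $V$ formed by all $d$-tame edges. This graph contains $M_d$, so $M_d$ restricts to a perfect matching of every $d$-part.

Call a $d$-part $U$ \emph{steep} if $(h,8t)\preceq_x(d,2s_3)$ for some $h\in\cF$ and some agent $x\in U$. In this case we fix one such metric $h=h_{d,U}$. Otherwise, call $U$ \emph{flat}.

\begin{lemma}\label{lem:parts}
Let $a$ be any agent of a $d$-part $U$.
\begin{enumerate}[label=(\alph*)]
\item If $U$ is flat, then $(d,2s_3)\preceq_a(D,8t)$. In particular, $D(a,M_d(a))\le8t$.
\item If $U$ is steep, then $(h_{d,U},2t)\preceq_a(d,6s_3)$.
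\end{enumerate}
\end{lemma}

\begin{proof}
If $U$ is flat, Fact~\ref{fact}(a) gives $(d,2s_3)\preceq_a(h,8t)$ for every $h\in\cF$, which proves (a). If $U$ is steep, let $x$ be an agent with $(h_{d,U},8t)\preceq_x(d,2s_3)$. By Lemma~\ref{lem:tame}, $x$ and $a$ are joined by a chain of width $O(s_2)$ and length $O(N)$ that uses only $d$. We have $\sqrt{Ns_2}=C^{1/2}N^{7/8}$, while $\min\{8t,2s_3\}=2C^2N^{7/8}$. So Corollary~\ref{cor:transport} gives (b).
\end{proof}

\paragraph{Joining flat parts.}
Form a graph on $V$ from the $d$-tame edges inside flat $d$-parts, over all $d\in\cF$. A \emph{network} is a component of this graph that contains an agent, possibly a single isolated agent. Every agent lies in exactly one network, and so does every flat part. Every item of a network lies in some flat part.

Say that $d\in\cF$ is \emph{dominant} at an agent $a$ if $(d,r)\preceq_a(D,12r)$.

\begin{lemma}\label{lem:network}
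For every network $Y$, some metric $d_Y\in\cF$ is dominant at all agents of $Y$.
\end{lemma}

\begin{proof}
Fix an agent $x\in Y$. The sets $\Pre_d(x,4r)$, for $d\in\cF$, are nested, and their intersection is $\Pre_D(x,4r)$. So some $d_Y\in\cF$ has $(d_Y,4r)\preceq_x(D,4r)$.

Let $y$ be another agent of $Y$. Lemma~\ref{lem:tame} gives a chain from $x$ to $y$ of width at most $48s_2\le s_3$ and length $O(N)$, over labels $(a,d)$ with $a$ in a flat $d$-part. By Lemma~\ref{lem:parts}(a), we may relabel at scale $s_3$, replacing each label $(a,d)$ by $(a,D)$. The new chain has width $O(t)$ and length $O(Nt/s_3)$. Since
\[
\sqrt{t\cdot Nt/s_3}=N^{31/32}/C=r/C^4,
\]
Corollary~\ref{cor:transport} gives $(d_Y,r)\preceq_y(D,12r)$.
\end{proof}

\paragraph{Splitting steep parts.}
Let $U$ be a steep $d$-part. Form a graph on $U$ from the $h_{d,U}$-tame edges with both ends in $U$, and call its components \emph{$d$-pieces}. We regard $d$ as part of the data of a piece, and call it the metric of the piece. For each $d$, the flat $d$-parts and the $d$-pieces together partition $V$.

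\begin{lemma}\label{lem:balanced}
Let $d,d'\in\cF$. If $P$ is a $d$-piece and $U'$ is a $d'$-part, then $P\cap U'$ is balanced. In particular, $P$ is balanced.
\end{lemma}

\begin{proof}
Let $U$ be the $d$-part containing $P$, and take the matching of Proposition~\ref{prop:three} for $d$, $d'$ and $h_{d,U}$. Suppose that one of its edges has an end in $P\cap U'$. The other end lies in $U\cap U'$, because the edge is $d$-tame and $d'$-tame. It then lies in $P$, because the edge is $h_{d,U}$-tame. So the matching restricts to a perfect matching of $P\cap U'$. Summing over the $d'$-parts shows that $P$ is balanced.
\end{proof}

A nonempty family of pieces is \emph{connected} if its intersection graph is connected. The pieces may have different metrics.

\begin{lemma}\label{lem:small}
Let $\cP$ be a connected family of pieces, with union $R$. Then $R$ has diameter at most $r/2$ in the metric of some piece of $\cP$.
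\end{lemma}

\begin{proof}
Let $\cF'$ be the set of metrics of the pieces in $\cP$. The edges that define these pieces form a connected graph on $R$. Pieces are balanced and connected, so every point of $R$ lies on one of these edges.

Give an edge $\{a,b\}$ of a $d$-piece inside the $d$-part $U$ the label $(a,h_{d,U})$. By Lemma~\ref{lem:tame}, any two agents of $R$ are joined by a chain over these labels of width at most $48s_2\le t$ and length $O(N)$. By Lemma~\ref{lem:parts}(b), we may relabel at scale $t$, replacing $(a,h_{d,U})$ by $(a,d)$. The new chain has length $O(Ns_3/t)$ and uses only metrics in $\cF'$. The edge $\{a,b\}$ itself has $h_{d,U}(a,b)\le24s_2\le2t$, and so $d(a,b)\le6s_3$. By Lemma~\ref{lem:chain}(a), there is therefore a number
\[
\Delta=O(Ns_3/t)=O(r/C)
\]
such that any two agents of $R$, and the two ends of any edge, are within distance $\Delta$ in some metric of $\cF'$.

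It remains to find one metric that works for all of $R$. Fix an agent $x\in R$, and let
\[
B'=(R\cap B)\cup\{\fav(y):y\in R\cap A\}.
\]
We claim that each $b\in B'$ is within distance $2\Delta+1$ of $x$ in some metric of $\cF'$. This is clear if $b=\fav(y)$. If $b\in R$, take an edge $\{a,b\}$ and metrics $d,d'\in\cF'$ with $d(a,b)\le\Delta$ and $d'(a,x)\le\Delta$. If $a$ prefers $\fav(x)$ to $b$, then $d(a,x)\le\Delta+1$, so $d(x,b)\le2\Delta+1$. Otherwise $d'(a,b)\le\Delta+1$, so $d'(x,b)\le2\Delta+1$.

Apply the claim to the item of $B'$ that $x$ ranks lowest. In the resulting metric, all of $B'$ is within distance $2\Delta+1$ of $x$, by consistency. So $R$ has diameter at most $4\Delta+4\le r/2$ in that metric.
\end{proof}

\subsection{Constructing the matching}

We now group some of the pieces into sets inside which any assignment is short enough.

\begin{lemma}\label{lem:cells}
There are pairwise disjoint subsets of $V$, called \emph{cells}, and a metric $d_R\in\cF$ for each cell $R$, such that:
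\begin{enumerate}[label=(\alph*)]
\item for every network $Y$, each $d_Y$-piece that meets $Y$ is contained in a cell;
\item for every cell $R$, each $d_R$-piece that meets $R$ is contained in $R$;
\item $D(a,b)\le25r$ whenever an agent $a$ and an item $b$ lie in the same cell.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a $d$-piece a \emph{seed} if one of its points is within $d$-distance $r/3$ of an agent at which $d$ is dominant. Let $\cT$ initially be the family of all seeds, and repeat the following step. For each connected component of $\cT$, with union $R$, choose a metric $d_R$ by Lemma~\ref{lem:small}. If for some component there is a $d_R$-piece that meets $R$ and is not in $\cT$, add one such piece to $\cT$. Otherwise, stop.

There are finitely many pieces, so the process stops. The cells are the unions of the final components. They are disjoint and satisfy (b).

For (a), let a $d_Y$-piece contain a point $v\in Y$. If $v$ is an agent, then $d_Y$ is dominant at $v$. If $v$ is an item, then it lies in a flat $d$-part inside $Y$, for some $d$. By Lemma~\ref{lem:parts}(a), the agent $a=M_d^{-1}(v)\in Y$ has $d_Y(a,v)\le D(a,v)\le8t\le r/3$. In both cases the piece is a seed, so it belongs to $\cT$.

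For (c), the process maintains the invariant that a component containing a $d$-piece also contains a seed with metric $d$. Indeed, a $d$-piece is added only when it meets a component that already contains a $d$-piece, and components never split. So each cell $R$ contains a seed with metric $d_R$. Since $R$ has $d_R$-diameter at most $r/2$, all of $R$ is within $d_R$-distance $5r/6\le r-1$ of an agent $z$ at which $d_R$ is dominant. Hence $D(z,b)\le12r$ for items $b\in R$, and $D(z,a)\le12r+1$ for agents $a\in R$ by Fact~\ref{fact}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
For $d\in\cF$, let $F_d$ be the union of the flat $d$-parts. Define
\[
F=\bigcup_{\text{networks }Y}\bigl(Y\cap F_{d_Y}\bigr).
\]

\paragraph{Matching inside the networks.}
Each set $Y\cap F_{d_Y}$ is a union of flat $d_Y$-parts, so $M_{d_Y}$ matches it perfectly. Networks are disjoint, so this gives a perfect matching of $F$. Its edges have $D$-length at most $8t\le r$, by Lemma~\ref{lem:parts}(a).

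An agent outside $F$ lies in some network $Y$ and in a $d_Y$-piece. By Lemma~\ref{lem:cells}(a), she lies in a cell. We next show that $R\setminus F$ is balanced for every cell $R$.

\paragraph{Counting inside a cell.}
Let $p=d_R$. By Lemma~\ref{lem:cells}(b), the set $R\setminus F_p$ is a disjoint union of $p$-pieces, so it is balanced. Since $F_p$ is covered by the networks,
\begin{equation}\label{eq:count}
\chi(R)=\chi(R\cap F_p)=\sum_Y\chi(R\cap Y\cap F_p).
\end{equation}
Fix a network $Y$ and let $q=d_Y$. A flat part that meets $Y$ is contained in $Y$. This gives two decompositions.
\begin{itemize}
\item The set $(R\cap Y\cap F_p)\setminus F_q$ is the disjoint union of the sets $P\cap U$, where $P\subseteq R$ is a $q$-piece and $U\subseteq Y$ is a flat $p$-part. Here we use that a $q$-piece meeting $R\cap Y$ is contained in $R$, by Lemma~\ref{lem:cells}(a).
\item The set $(R\cap Y\cap F_q)\setminus F_p$ is the disjoint union of the sets $P\cap U$, where $P\subseteq R$ is a $p$-piece and $U\subseteq Y$ is a flat $q$-part. Here we use Lemma~\ref{lem:cells}(b).
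\end{itemize}
Both sets are balanced by Lemma~\ref{lem:balanced}. Therefore
\[
\chi(R\cap Y\cap F_p)=\chi(R\cap Y\cap F_p\cap F_q)=\chi(R\cap Y\cap F_{d_Y}).
\]
Substituting into \eqref{eq:count} gives $\chi(R)=\chi(R\cap F)$. So $R\setminus F$ is balanced.

\paragraph{Completing the matching.}
For each cell $R$, match the agents of $R\setminus F$ to its items arbitrarily. These sets are disjoint from each other and from $F$. Every agent now has a different item, so the matching is perfect. By Lemma~\ref{lem:cells}(c), all of its edges have $D$-length at most $25r$. Since $C$ and $N_0$ are absolute constants, $\kappa_n=25r=25C^3N^{31/32}$ is at most a constant multiple of $(n\log n)^{31/32}$.
\end{proof}

\section{Discussion}

We prove no lower bound, and we have no reason to expect that $31/32$ is the right exponent. It comes from three successive square-root losses, which give the scales $s_1$, $s_2$ and $s_3$, and from choosing $t$ to balance the cost $Ns_3/t$ of steep parts against the cost $t\sqrt{N/s_3}$ of flat parts. For two metrics, Proposition~\ref{prop:two} already gives a common matching with edges of length $O(\sqrt{n\log n})$.

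\begin{openproblem}
Is there a deterministic mechanism with max-distortion $n^{1/2+o(1)}$?
\end{openproblem}

Two further questions remain. First, RepMatch runs in polynomial time, and we do not know a polynomial-time mechanism with the guarantee of Theorem~\ref{thm:main}. Approximating the values $\bar d(a,b)$ within a factor $n^{o(1)}$ would be enough to keep the exponent.

Second, the \emph{fairness ratio} is the worst distortion over all monotone symmetric norms. Corollary~\ref{cor:norms} bounds it by $\tilde O(n^{63/32})$ for Algorithm~1. This is below the $O(n^2)$ bound of \cite{HR25}, but above the bound $\tilde O(n^{1+\log_4 3})$ that follows from \cite{CHH26,HO26}. It would be interesting to find one mechanism whose distortion is polynomially sublinear for all of these norms at once.

\end{document}
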